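# Linear Speedup in Communication Rounds for Non-Convex Federated Learning via Incoherent Client Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das et al. [1] measure heterogeneity in federated learning (FL) by a number $\alpha\le n$ that records how strongly the drift errors of the $n$ clients are aligned. They observe $\alpha\ll n$ in experiments. We determine how much communication a small $\alpha$ can save for $L$-smooth non-convex losses with initial gap $\Delta$. If their inequality holds for every placement of the local models, a new first-order algorithm, `FedSEC`, reaches $\|\nabla f\|^2\le\epsilon$ in
$$O\Big(\frac{\alpha}{n}\cdot\frac{L\Delta}{\epsilon}+\log\frac{2n}{\alpha}\Big)$$
rounds. For $\alpha\ge2$, the first term is optimal among zero-respecting algorithms. Guarantees based on Hessian similarity give at best the factor $\sqrt{\alpha/n}$ on this class. If the inequality is required only along local gradient descent, $\Omega(L\Delta/\epsilon)$ rounds can be necessary however small $\alpha$ is. Even then, for non-negative losses, one round reaches accuracy $O(\frac\alpha nLf(w_0))$.

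## 1 Introduction

In FL [2], client $i\in[n]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and a server seeks an $\epsilon$-stationary point of the average:
$$f(w):=\frac1n\sum_{i=1}^nf_i(w),\qquad \|\nabla f(w)\|^2\le\epsilon. \tag{1}$$
Distributed gradient descent needs $O(L\Delta/\epsilon)$ rounds. A central question of the field is when local computation can reduce this number.

The obstacle is client drift. After local steps, client $i$ evaluates its gradient at its own model $w^{(i)}$ instead of the mean model $\bar w$. The resulting error is $\tilde e_i:=\nabla f_i(w^{(i)})-\nabla f_i(\bar w)$. In their analysis of `FedGLOMO`, Das et al. [1] proposed to control the alignment of these errors:
$$\Big\|\sum_{i}\tilde e_i\Big\|^2\le\alpha\sum_i\|\tilde e_i\|^2. \tag{2}$$
Every problem satisfies (2) with $\alpha=n$. On neural networks with at most two classes per client, they measured $\alpha<0.06n$ for most of training.

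Their round complexity still scales as $\epsilon^{-1.5}$, and it does not improve with more local steps. They ask whether local steps can replace rounds, and what (2) gives for other algorithms. We answer these questions for full participation and exact local gradients.

Our **contributions** are as follows.

**(a)** If (2) holds for all local models, `FedSEC` uses a fraction $O(\alpha/n)$ of the rounds of gradient descent, plus a logarithmic term (Theorem 1). For bounded $\alpha$, the leading term therefore falls linearly in $n$. No convexity, bounded dissimilarity or Lipschitz Hessian is assumed.

**(b)** The factor $\alpha/n$ is optimal for zero-respecting algorithms with unlimited local work (Theorem 2).

**(c)** When $L\Delta/\epsilon\ge n/\alpha$, each client makes as many queries in total as in gradient descent, up to a polylogarithmic factor in $n/\alpha$.

**(d)** Requiring (2) only along local gradient descent does not suffice for (a). For non-negative losses it does give a one-round guarantee for `FedAvg` (Theorem 3).

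## 2 Related Work

**Hessian similarity:** The standard route to provable savings assumes that each $f_i-f$ is $\delta$-smooth. It underlies `DANE` [3], the analysis of `SCAFFOLD` on quadratics [4], and `Mime` [5]. For non-convex losses it gives $O(\delta\Delta/\epsilon)$ rounds [6, 7, 8], which is optimal for zero-respecting methods on that class [7]. Under (2), even the root-mean-square version of $\delta$ can be of order $\sqrt{\alpha/n}\,L$ (Remark 1).

**Cancellation among clients:** Wang et al. [9] explain the behavior of `FedAvg` on strongly convex problems through the average drift at the optimum. Sparse overlap between the features of different clients is exploited in [10]. Sparse overlap is one way to satisfy (2).

**Methods without a heterogeneity assumption:** Later methods with compression and partial participation [11, 12] improve on the $\epsilon^{-1.5}$ of [1]. Their round bounds do not fall below $L\Delta/\epsilon$.

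**Lower bounds:** Our hard instances use a variant of the chain of Carmon et al. [13], split between clients as in [14]. Recent query lower bounds [15, 16] concern models without free local computation.

**Borrowed tools:** Averaging the solutions of local problems follows `DANE`. Our local system is a Levenberg–Marquardt regularization [17], and we solve it by Blackwell's approachability argument [18]. Lemma 3 uses a doubling argument in the spirit of Hyers [19].

*Table 1: Orders of round bounds with full participation and no compression.*

| Result | Condition | Rounds |
|---|---|---|
| Gradient descent | none | $L\Delta/\epsilon$ |
| `FedGLOMO`, as stated in [1] | (2) on its trajectory | $\sqrt{\alpha/n}\,(Lf(w_0)/\epsilon)^{1.5}$ |
| [6, 7, 8] | Hessian similarity | $\delta\Delta/\epsilon$ |
| **Theorem 1** | (2) for all local models | $\frac\alpha n\,L\Delta/\epsilon+\log\frac{2n}\alpha$ |
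| **Theorem 2** (lower bound) | (2) for all local models | $\frac\alpha n\,L\Delta/\epsilon$ |

## 3 Preliminaries

We take $n\ge2$ and write $\theta:=\alpha/n\in(0,1]$. For vectors $x_1,\dots,x_n$, let $\bar x$ be their mean and $\operatorname{rms}(x_i):=(\frac1n\sum_i\|x_i\|^2)^{1/2}$. Then
$$\operatorname{rms}(x_i)^2=\|\bar x\|^2+\operatorname{rms}(x_i-\bar x)^2 .$$

A *query* by client $i$ returns $f_i$ and $\nabla f_i$ at one point. In a *round*, the server broadcasts a message, and every client makes queries and replies.

An algorithm started at $w_0=0$ is *zero-respecting* [7, 13] if it uses only coordinates that some gradient has revealed. A client's query may be nonzero only in coordinates that were nonzero in one of its own earlier gradients, or in any gradient from an earlier round. The output may use any revealed coordinate. The number of local queries is unrestricted.

## 4 `FedSEC`: Averaging Local SECants

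Fix a model $w_k$ with $\gamma:=\|\nabla f(w_k)\|>\sqrt\epsilon$. Define
$$\Lambda:=\frac{10^{-14}}{\theta},\qquad R:=\frac{\Lambda\epsilon}{L\gamma},\qquad g:=\frac{\nabla f(w_k)}\gamma,$$
$$e_i(p):=\frac{\nabla f_i(w_k+Rp)-\nabla f_i(w_k)}{\gamma}.$$
The map $e_i$ is a $\Lambda$-Lipschitz gradient field with $e_i(0)=0$. Call $p$ *admissible* for client $i$ if
$$\|p\|\le9\quad\text{and}\quad\|e_i(p)\|\le G:=100\sqrt\Lambda .$$
For a unit vector $(a,b)\in\mathbb R^{2d}$, put
$$\ell_1(p):=\langle a,e_i(p)\rangle-\langle b,p\rangle,\qquad \ell_2(p):=\langle b,e_i(p)\rangle+\langle a,p\rangle. \tag{3}$$

**Algorithm 1: `FedSEC` – Server Update**

*Input:* $w_0,L,\epsilon,\theta$. If $\Lambda<25$, run distributed gradient descent with step $1/L$. Otherwise, for $k=0,1,\dots$:

1. Collect the gradients $\nabla f_i(w_k)$. If $\gamma^2\le\epsilon$, return $w_k$.
2. Broadcast $\nabla f(w_k)$ and collect $(u_i,v_i)$ from Algorithm 2. Let $u,v$ be their means.
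3. Set $w_{k+1}=w_k+Rp_k$, where
$$p_k=\begin{cases}v&\text{if }\|u\|^2+\|v\|^2\ge1/64,\\ u&\text{otherwise, if }\langle g,u\rangle\le1/32,\\ -u&\text{otherwise.}\end{cases}$$

**Algorithm 2: `FedSEC` – Client Update**

Set $S=0\in\mathbb R^{2d}$, $u_i=v_i=0$ and $N=\lceil10^{11}\Lambda\rceil$. Repeat the following $N$ times, then send $(u_i,v_i)$.

1. If $S=0$, take $p=0$, $j=1$, $\sigma=1$. Otherwise let $(a,b)=S/\|S\|$. Use the search of Lemma 5 to find an admissible $p$ and a $j\in\{1,2\}$ with $|\ell_j(p)|\ge1$, and set $\sigma=-\operatorname{sign}\ell_j(p)$.
2. If $j=1$, add $(g+\sigma e_i(p),\,-\sigma p)$ to $S$ and $\sigma p/N$ to $u_i$.
3. If $j=2$, add $(g+\sigma p,\,\sigma e_i(p))$ to $S$ and $\sigma p/N$ to $v_i$.

Each iteration of Algorithm 1 takes two rounds. The method is deterministic and zero-respecting.

To see the idea, suppose that $e_i(p)=A_ip$ with $A_i$ symmetric. If $A_i$ has negative eigenvalues, a long run of local gradient descent can blow up. The system
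$$g+A_iu+v=0,\qquad A_iv-u=0 \tag{4}$$
always has the bounded solution $v=-(I+A_i^2)^{-1}g$, $u=A_iv$. The vector $v$ descends along directions of small curvature, and $u$ cancels the gradient along directions of large curvature.

For a general loss, the nonlinear version of (4) need not have a bounded solution. Algorithm 2 therefore replaces each pair $(p,A_ip)$ by a *signed average* of secant pairs $(p,e_i(p))$. With this freedom, (4) can always be solved approximately. A signed average may describe no actual point of $f_i$. The role of (2) is to ensure that its mean over the clients approximately describes a point of $f$.

## 5 Main Results for `FedSEC`

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(w_0)-\inf f\le\Delta$.

**Assumption 2 (Incoherent drift).** Inequality (2) holds for all $w^{(1)},\dots,w^{(n)}\in\mathbb R^d$.

Assumption 2 is what the condition of [1] becomes if it must survive arbitrary first-order heterogeneity. Indeed, add $\langle c_i,w\rangle$ to $f_i$, with $\sum_ic_i=0$. This changes neither $f$ nor the errors $\tilde e_i$ of a given configuration. One local step of size $\eta<1/L$ from $w$ then produces arbitrary deviations around the mean $w-\eta\nabla f(w)$. That mean ranges over all of $\mathbb R^d$, so every configuration occurs.

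The upper bound needs only a local version with some slack, which Assumption 2 implies.

**Assumption 3 (Relaxed incoherence).** Whenever $\max_i\|w^{(i)}-\bar w\|\le\sqrt\epsilon/(\theta L)$,
$$\Big\|\frac1n\sum_i\tilde e_i\Big\|^2\le\theta\Big[\operatorname{rms}(\tilde e_i)^2+\theta L^2\operatorname{rms}(w^{(i)}-\bar w)^2\Big].$$

**Theorem 1 (Smooth non-convex case).** *Under Assumptions 1 and 3, `FedSEC` returns $w$ with $\|\nabla f(w)\|^2\le\epsilon$ after*
$$K=O\Big(\frac\alpha n\cdot\frac{L\Delta}\epsilon+\log\frac{2n}\alpha\Big)$$
*rounds. In each round, a client makes $O(\frac n\alpha\log^2\frac{2n}\alpha)$ queries and sends at most two vectors. All implied constants are absolute.*

**Theorem 2 (Lower bound).** *There is an absolute $c>0$ with the following property. For all $2\le\alpha\le n$ and $L,\Delta,\epsilon>0$, there are non-negative losses satisfying Assumptions 1 and 2, with $f(0)\le\Delta$, on which every zero-respecting algorithm needs at least $\lfloor c\frac\alpha n\frac{L\Delta}\epsilon\rfloor$ rounds to reach an $\epsilon$-stationary point.*

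With exact gradients, the local updates of `FedGLOMO` and `FedAvg` are both gradient descent. The next result concerns (2) on those trajectories only.

**Theorem 3 (The trajectory version).**

*(a) For every even $n$ and every $\alpha\in(0,n]$, there are non-negative losses satisfying Assumption 1 with two properties. Inequality (2) holds along local gradient descent from every common starting point, for every step size $\eta\le1/L$ and every number of steps. Yet zero-respecting algorithms need at least $\lfloor cL\Delta/\epsilon\rfloor$ rounds.*

*(b) Let the losses be non-negative and $L$-smooth, and let $E=\lfloor n/\alpha\rfloor$. Suppose (2) holds along the first $E$ steps of local gradient descent from $w_0$ with step $1/L$. For $\tau$ uniform on $\{0,\dots,E-1\}$, the mean model after $\tau$ local steps satisfies*
$$\mathbb E\|\nabla f(\bar w_\tau)\|^2\le88\,\frac\alpha n\,Lf(w_0).$$

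**Remark 1 (Beyond Hessian similarity).** Split the clients into groups of size $\alpha\le n/2$. Give a client in group $j$ the loss $\frac L2y^2+h_i(x^{(j)})$, where $y$ is shared, the blocks $x^{(j)}$ are disjoint, and $h_i$ is any $L$-smooth function. The errors in $y$ sum to zero and each block involves $\alpha$ clients, so Assumption 2 holds.

The smoothness constant of $f$ is $L$. If the losses of one group share a direction of curvature $L$, then $\delta\ge\sqrt{\theta(1-\theta)}L$, even in root mean square. So neither smoothness of $f$ nor Hessian similarity yields Theorem 1.

**Remark 2 (Non-negative losses).** Under Assumption 2, Theorem 3(b) supplies a warm start that removes the logarithm (Appendix A.3). In the parametrization of [1], the zero-respecting round complexity is therefore $\Theta(1+\frac\alpha n\frac{Lf(w_0)}\epsilon)$ for $\alpha\ge2$ and $\epsilon\le Lf(w_0)$.

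**Remark 3 (Scope of the assumption).** Assumption 2 is stronger than what was measured in [1]. For small $\theta$ it forces $\nabla f$ to be nearly affine at each scale (Lemma 2), and identical non-quadratic clients can violate it.

Assumption 3 is more tolerant. Suppose the Hessians $A_i=\nabla^2f_i(w)$ are $M$-Lipschitz and satisfy only the infinitesimal form of (2):
$$\Big\|\frac1n\sum_iA_ix_i\Big\|^2\le\theta_0\operatorname{rms}(A_ix_i)^2\quad\text{for all }w\text{ and all }(x_i)\text{ with }\bar x=0 .$$
Identical clients have $\theta_0=0$. For deviations $x_i$ of norm at most $r$, Taylor's theorem bounds the mean drift error by $\sqrt{\theta_0}\operatorname{rms}(\tilde e_i)+Mr\operatorname{rms}(x_i)$. Hence Assumption 3 holds with $\theta=\min\{1,\,2\theta_0+2\sqrt M\epsilon^{1/4}/L\}$.

**Remark 4 (Unknown $\alpha$).** The stopping test is exact, and Assumption 3 weakens as $\theta$ grows. One may therefore restart from $w_0$ with the guesses $\theta=2^j\epsilon/(L\Delta)$, $j=0,1,\dots$, giving each the budget of Theorem 1. This costs $O(\frac\alpha n\frac{L\Delta}\epsilon+\log^2(2+L\Delta/\epsilon))$ rounds.

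**Remark 5 (Limitations).** The constants are very large and have not been optimized. `FedSEC` establishes a complexity bound and is not proposed for practical use. Sampled clients, noisy gradients and compression are not treated.

### Proof Sketch of Theorem 1

Incoherence is used twice, and each use gains a factor $\sqrt\theta$. First, together with the symmetry of Hessians, it makes the gradient increments of different clients similar (Lemma 1). Second, it makes the remaining differences cancel in the mean. As a result, signed averages of admissible secants predict $\nabla f$ with normalized error $O(\sqrt\theta\,G)=O(\sqrt{\theta\Lambda})$ (Lemmas 2–4). We can therefore take $\Lambda$ of order $1/\theta$, provided that secants of size $G=O(\sqrt\Lambda)$ suffice to solve (4).

Lemma 5 shows that they do, for every smooth loss, although secants can be as large as order $\Lambda$. The reason is that a gradient field has zero circulation around every parallelogram.

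Finally, one of the steps $v$, $u$, $-u$ decreases a potential that combines $f$ and $\log\|\nabla f\|$ by $\Omega(\epsilon/(\theta L))$.

## 6 Conclusion

When the alignment bound of [1] holds for all local models, it reduces the number of rounds by the factor $\alpha/n$, up to an additive logarithm. For $\alpha\ge2$, no zero-respecting method improves that factor. When the bound holds only along local gradient descent, it gives no worst-case saving in terms of the initial gap. Two questions remain: whether a simpler local solver attains the same rate with moderate constants, and how the rate combines with client sampling and global momentum.

## Appendix A: Detailed Proofs

### A.1 Detailed Proof of the Result for `FedSEC`

If $\Lambda<25$, then $\theta$ is bounded below by an absolute constant, and the $O(1+L\Delta/\epsilon)$ rounds of gradient descent prove Theorem 1. From now on $\Lambda\ge25$, so $\theta<10^{-15}$.

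**Definitions used in the proofs.** Fix an iteration with $\gamma>\sqrt\epsilon$, and put
$$e:=\frac1n\sum_ie_i,\qquad B:=\{p:\|p\|\le9\},$$
$$\lambda:=\sqrt{3\theta}\,\Lambda,\qquad\Gamma(p):=(\lambda p,\,e(p)).$$
Note that $9\lambda\le G/100$. Since $18R\le\sqrt\epsilon/(\theta L)$ and $LR/\gamma\le\Lambda$, Assumption 3 gives, for all $p_1,\dots,p_n\in B$,
$$\Big\|\frac1n\sum_ie_i(p_i)-e(\bar p)\Big\|^2\le\theta\Big[\operatorname{rms}\big(e_i(p_i)-e_i(\bar p)\big)^2+\theta\Lambda^2\operatorname{rms}(p_i-\bar p)^2\Big]. \tag{5}$$
Let $\mathcal C_i$ be the set of finite sums $\sum_tc_t\,(p_t,e_i(p_t))$, where each $p_t$ is admissible for client $i$ and $\sum_t|c_t|\le1$.

**Proof of Theorem 1.**

*Step 1: each client solves its system.* In Algorithm 2, the inner product of the increment with $(a,b)$ is
$$\langle a,g\rangle+\sigma\ell_j(p)\le1-1=0.$$
Each increment has norm at most $10+G\le102\sqrt\Lambda$. Thus $\|S\|^2\le102^2\Lambda N$ at the end, and $\|S\|/N\le1/3000$.

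Let $y_i$ and $z_i$ be the sums of $\sigma e_i(p)/N$ over the steps with $j=1$ and $j=2$, respectively. Then
$$S/N=(g+y_i+v_i,\ z_i-u_i).$$
Moreover, $s(u_i,y_i)+t(v_i,z_i)\in\mathcal C_i$ for all $s,t\in[-1,1]$.

*Step 2: a model of the global gradient.* By Lemma 4,
$$\|e(su+tv)-s\bar y-t\bar z\|\le32\sqrt\theta\,G=3.2\cdot10^{-4}.$$
Combining this with Step 1 gives
$$\|e(su+tv)+s(g+v)-tu\|\le\zeta:=10^{-3}\qquad\text{for all }s,t\in[-1,1]. \tag{6}$$
Put $\rho^2:=\|u\|^2+\|v\|^2$. Since $e$ is a gradient field,
$$\int_0^1\Big[\langle u,e(su)-e(su+v)\rangle+\langle v,e(u+sv)-e(sv)\rangle\Big]ds=0 .$$
By (6), the two differences equal $-u$ and $-(g+v)$, each up to an error of norm $2\zeta$. Hence
$$\langle g,v\rangle\le-\rho^2+3\zeta\rho. \tag{7}$$

*Step 3: progress in one iteration.* Let $\beta:=1/32$ and
$$F(p):=\frac{f(w_k+Rp)-f(w_k)}{\gamma R},\qquad V(p):=F(p)+\beta\big(\|\nabla F(p)\|-1\big).$$
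Here $\nabla F=g+e$. We claim that $V(p_k)\le-1/150$.

Suppose first that $\rho\ge1/8$, so $p_k=v$. By (6), (7) and $|\langle u,v\rangle|\le\rho^2/2$,
$$F(v)\le\langle g,v\rangle+\tfrac12\langle u,v\rangle+\zeta\rho\le-\tfrac34\rho^2+4\zeta\rho .$$
Also $\|\nabla F(v)\|\le1+\rho+\zeta$. Thus
$$V(v)\le-\tfrac34\rho^2+(4\zeta+\beta)\rho+\beta\zeta .$$
The right side is decreasing for $\rho\ge1/8$, and it is below $-0.007$ at $\rho=1/8$.

Now suppose that $\rho<1/8$, so $p_k=\sigma u$ with $\sigma=\pm1$. Let $P:=\langle g,u\rangle$. By (6), $\nabla F(su)$ is within $\zeta$ of $(1-s)g-sv$. Integrating from $0$ to $\sigma$ gives
$$V(\sigma u)\le\Big[(\sigma-\tfrac12)P-\beta\sigma\Big]+\Big[\tfrac14\rho^2+\zeta\rho+\beta(\rho+\zeta)\Big].$$
The server takes $\sigma=1$ if $P\le\beta$ and $\sigma=-1$ otherwise. In both cases the first bracket is at most $-\beta/2=-1/64$. The second is at most $0.008$. This proves the claim.

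*Step 4: counting rounds.* Let $W:=\gamma R=\Lambda\epsilon/L$, which does not depend on $k$, and define
$$\Phi(w):=f(w)+\beta W\log\|\nabla f(w)\| .$$
Suppose none of $w_0,\dots,w_J$ is $\epsilon$-stationary. Since $\log x\le x-1$, for $k<J$ we have
$$\Phi(w_{k+1})-\Phi(w_k)\le W\,V(p_k)\le-W/150 .$$
Summing and using $\|\nabla f(w_J)\|>\sqrt\epsilon$ gives
$$J\le150\,\frac{L\,(f(w_0)-\inf f)}{\Lambda\epsilon}+3\log\frac{\|\nabla f(w_0)\|^2}{\epsilon}. \tag{8}$$
Smoothness gives $\|\nabla f(w_0)\|^2\le2L\Delta$, and
$$\log(2L\Delta/\epsilon)\le\log(2/\theta)+\theta L\Delta/\epsilon .$$
This proves the round bound. By Lemma 5, Algorithm 2 makes $O(N\log^2\Lambda)$ queries. ∎

**Lemmas used in the proof of Theorem 1.**

**Lemma 1 (Similarity).** *For all $p,p'$,*
$$\operatorname{rms}\big((e_i-e)(p)-(e_i-e)(p')\big)\le\sqrt{2\theta}\,\Lambda\|p-p'\| .$$

*Proof.* By Rademacher's theorem, all the maps $\nabla f_i$ are differentiable at almost every $w$. At such a point their derivatives $A_i$ are symmetric, with norm at most $L$. Take $(x_i)$ with $\bar x=0$, apply Assumption 3 to $w^{(i)}=w+tx_i$, and let $t\to0$. This gives
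$$\Big\|\frac1n\sum_iA_ix_i\Big\|\le\sqrt{2\theta}\,L\operatorname{rms}(x_i).$$
For a vector $h$, choose $x_i=(A_i-\bar A)h$. Then
$$\operatorname{rms}(x_i)^2=\frac1n\sum_i\langle A_ih,x_i\rangle=\Big\langle h,\frac1n\sum_iA_ix_i\Big\rangle\le\sqrt{2\theta}\,L\|h\|\operatorname{rms}(x_i).$$
So the Lipschitz map $w\mapsto(\nabla f_i(w)-\nabla f(w))_i$ has derivative of norm at most $\sqrt{2\theta}L$ almost everywhere, with the rms norm on its range. It is therefore $\sqrt{2\theta}L$-Lipschitz. Rescaling gives the claim. ∎

**Lemma 2 (Midpoints).** *For $p,p'\in B$,*
$$\Big\|\Gamma\Big(\frac{p+p'}2\Big)-\frac{\Gamma(p)+\Gamma(p')}2\Big\|\le\sqrt{\theta/2}\;\|\Gamma(p)-\Gamma(p')\| .$$

*Proof.* Put
$$m=\frac{p+p'}2,\quad h=\frac{p-p'}2,\quad x=\frac{e(p)+e(p')}2-e(m),\quad y=\frac{e(p)-e(p')}2 .$$
The left side of the claim is $\|x\|$.

Using a uniformly random permutation, place $\lfloor n/2\rfloor$ clients at $p$, as many at $p'$, and any remaining client at $m$. The mean position is always $m$. Let $\nu=\lfloor n/2\rfloor/n\ge1/3$.

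The vector on the left of (5) has expectation $2\nu x$. By Lemma 1, the bracket on the right has expectation at most
$$\nu\big(\|x+y\|^2+\|x-y\|^2+6\theta\Lambda^2\|h\|^2\big)=2\nu\big(\|x\|^2+\tfrac14\|\Gamma(p)-\Gamma(p')\|^2\big).$$
Jensen's inequality now gives
$$\|x\|^2\le\tfrac32\theta\big(\|x\|^2+\tfrac14\|\Gamma(p)-\Gamma(p')\|^2\big).$$
Rearrange, using $\theta\le1/6$. ∎

**Lemma 3 (Expectations).** *For a finitely supported random point $X\in B$,*
$$\|e(\mathbb EX)-\mathbb E\,e(X)\|\le4\sqrt\theta\,\big(\mathbb E\|\Gamma(X)\|^2\big)^{1/2}.$$

*Proof.* Let $X_k$ be the mean of $2^k$ independent copies of $X$, and let $s_k^2=\mathbb E\|\Gamma(X_k)-\mathbb E\Gamma(X_k)\|^2$. Write $X_{k+1}=(X_k+X_k')/2$, where $X_k'$ is an independent copy of $X_k$. By Lemma 2,
$$\Gamma(X_{k+1})=\tfrac12\big(\Gamma(X_k)+\Gamma(X_k')\big)+\xi_k,\qquad\mathbb E\|\xi_k\|^2\le\theta s_k^2 .$$
It follows that
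$$s_{k+1}\le(2^{-1/2}+\sqrt\theta)s_k\le\tfrac34s_k,\qquad\|\mathbb E\Gamma(X_{k+1})-\mathbb E\Gamma(X_k)\|\le\sqrt\theta\,s_k .$$
The differences sum to at most $4\sqrt\theta\,s_0$. Since $\Gamma$ is Lipschitz, $\mathbb E\Gamma(X_k)\to\Gamma(\mathbb EX)$. ∎

**Lemma 4 (Signed averages).** *If $(m_i,y_i)\in\mathcal C_i$ for every $i$, then $\|e(\bar m)-\bar y\|\le32\sqrt\theta\,G$.*

*Proof.* We treat single secants, then convex combinations, then signed combinations.

*Single secants.* Let $p_i$ be admissible for client $i$, and put $x_i=e_i(p_i)-e_i(\bar p)$. Lemma 1 with $p'=0$ gives $\operatorname{rms}(x_i-\bar x)\le G+9\lambda$. So (5) implies
$$\|\bar x\|\le\sqrt\theta\,(\|\bar x\|+G+18\lambda).$$
Hence
$$\Big\|\frac1n\sum_ie_i(p_i)-e(\bar p)\Big\|\le2\sqrt\theta\,G\qquad\text{and}\qquad\|\Gamma(\bar p)\|\le2G. \tag{9}$$

*Convex combinations.* Suppose $(m_i,y_i)=\mathbb E(P_i,e_i(P_i))$ for independent random admissible points $P_i$. Apply (9) to each outcome, and Lemma 3 to $X=\bar P$. This gives
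$$\|e(\bar m)-\bar y\|\le10\sqrt\theta\,G\qquad\text{and hence}\qquad\|\Gamma(\bar m)\|\le2G. \tag{10}$$

*Signed combinations.* Separate the positive and negative coefficients, and write $(m_i,y_i)=(m_i^+,y_i^+)-(m_i^-,y_i^-)$. Each part becomes a convex combination once its missing weight is put on the admissible point $0$. So (10) applies to $p=\overline{m^+}$ and $p'=\overline{m^-}$.

The point $\bar m=p-p'$ lies in $B$. The pairs $(\bar m,p')$ and $(p,0)$ have the same midpoint. Applying Lemma 2 to both, the vector $\Xi:=\Gamma(\bar m)+\Gamma(p')-\Gamma(p)$ satisfies
$$\|\Xi\|\le\sqrt{2\theta}\,\big(\|\Gamma(\bar m)-\Gamma(p')\|+\|\Gamma(p)\|\big)\le\sqrt{2\theta}\,(\|\Xi\|+8G).$$
Thus $\|\Xi\|\le12\sqrt\theta\,G$. Adding the two errors from (10) proves the lemma. ∎

**Lemma 5 (Local search).** *For every unit vector $(a,b)$, client $i$ can find an admissible $p$ and a $j\in\{1,2\}$ with $|\ell_j(p)|\ge1$, using $O(\log^2\Lambda)$ queries. This requires only the smoothness of $f_i$.*

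*Proof.* Write $e_i=\nabla q$, where
$$q(p)=\frac{f_i(w_k+Rp)-R\langle\nabla f_i(w_k),p\rangle}{\gamma R}.$$

We use *mean-value bisection*. Let $\varphi$ be $O(\Lambda)$-Lipschitz on an interval of length at most $5$, with integrals computable from $O(1)$ values of $q$. Repeatedly keep the half on which $\varphi$ has the larger mean. After $O(\log\Lambda)$ queries, this finds a point where $\varphi$ is at least its original mean minus $1$.

*A first candidate.* Let $\mathcal P=\{sa+tb:s,t\in[0,5]\}$. Its points have norm less than $8$. For $s\in[0,5]$, put
$$\varphi(s)=\ell_1(sa)-\ell_1(sa+5b)+\ell_2(5a+sb)-\ell_2(sb).$$
The terms containing $e_i$ integrate to the circulation of $\nabla q$ around $\mathcal P$, which is zero. The other terms sum to $5(\|a\|^2+\|b\|^2)=5$.

Bisection therefore finds $s$ with $\varphi(s)\ge4$. One of the four points, say $p^*\in\mathcal P$, then has $|\ell_j(p^*)|\ge1$. If $\|e_i(p^*)\|\le G$, return it.

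*Jumps.* Otherwise, put
$$D=10\sqrt\Lambda,\qquad D_r=2^{-r/2}D,\qquad G_0=D,\qquad G_{r+1}=G_r+2D_r .$$
Then $G=10D$, and $G_r<8D$ for all $r$. An *$r$-jump* is a segment $[p,p+sc]\subset\mathcal P$ with $c\in\{\pm a,\pm b\}$ such that
$$0<s\le5\cdot2^{-r},\qquad\|e_i(p)\|\le G_r,\qquad\|e_i(p+sc)-e_i(p)\|\ge D_r .$$
Write $p^*=sa+tb$. If $\|e_i(sa)\|\ge D$, then $[0,sa]$ is a $0$-jump. If not, $[sa,p^*]$ is one.

*Processing an $r$-jump.* By ordinary bisection, shorten the jump until $x:=e_i(p+sc)-e_i(p)$ has norm in $[D_r,2D_r]$. Both endpoints now satisfy $\|e_i\|\le G_{r+1}$. Put
$$h=\frac{D_r}{2\Lambda}\cdot\frac{x}{\|x\|}.$$
Then $\|h\|\le1$, because $\Lambda\ge25$. By smoothness,
$$\begin{aligned}\int_0^s\langle c,\,e_i(p+tc+h)-e_i(p+tc)\rangle\,dt&=q(p+sc+h)-q(p+sc)-q(p+h)+q(p)\\&\ge\langle h,x\rangle-\Lambda\|h\|^2\\&\ge\frac{D_r^2}{4\Lambda}=25\cdot2^{-r}.\end{aligned}$$
The integrand thus has mean at least $5$. Mean-value bisection finds $p'=p+tc$ at which it is at least $4$. Take $j=1$ if $c=\pm a$, and $j=2$ otherwise. By (3),
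$$|\ell_j(p'+h)-\ell_j(p')|\ge4-\|h\|\ge3 .$$
There are two cases.

- If $\|e_i(p')\|\le G_r+3D_r$, then $\|e_i\|\le G_{r+1}+\frac32D_r\le G$ at both $p'$ and $p'+h$. Both points are admissible, and one has $|\ell_j|\ge1$. Return it.
- Otherwise, $e_i(p')$ differs from the value at each endpoint by more than $D_r$. The segment from the nearer endpoint to $p'$ is an $(r+1)$-jump, and we process it next.

An $r$-jump forces $D_r\le5\cdot2^{-r}\Lambda$, and hence $2^r\le\Lambda$. So the search ends after $O(\log\Lambda)$ jumps, each costing $O(\log\Lambda)$ queries. ∎

### A.2 Proof of Theorem 2

*The chain.* Let $\psi$ be a smooth non-decreasing function equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let
$$\phi(s)=\frac1{1+\exp(-s)},\qquad\chi(s)=\sqrt{1+\min(s,0)^2}-1 .$$
For $x\in\mathbb R^T$, with $x_0:=1$, define the links
$$h_t(x)=1-\psi(x_{t-1})\phi(x_t)+\chi(x_t),\qquad t\in[T].$$
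Let $H_1$ and $H_2$ be the sums of the odd and the even links, and let $H=H_1+H_2$. We use three facts.

1. Each $H_j$ is non-negative and has a bounded gradient, and $H(0)\le T$. Links of equal parity use disjoint coordinates, so $H_j$ is $L_0$-smooth for an absolute constant $L_0$.
2. If $x_T=0$, then $\|\nabla H(x)\|\ge1/6$. To see this, take the first $t$ with $x_t<1$. Every link is non-increasing in every coordinate, so $-\partial_tH\ge\phi'(x_t)-\chi'(x_t)$. This is at least $\phi'(1)>1/6$ if $x_t\ge-1$, and at least $2^{-1/2}$ otherwise.
3. If $x$ is supported on $[k]$, then $\nabla H_j(x)$ is supported on $[k+1]$. It is supported on $[k]$ unless link $k+1$ belongs to $H_j$. This follows from $\psi(0)=\psi'(0)=\chi'(0)=0$.

*The clients.* Let $a=2\lfloor\alpha/2\rfloor\ge\alpha/2$ and $m=\lfloor n/a\rfloor$, so that $ma\ge n/2$. Form $m$ groups of $a$ clients, each with its own block $x^{(j)}\in\mathbb R^T$. Half of group $j$ holds $A\,H_1(x^{(j)}/s)$ and the other half holds $A\,H_2(x^{(j)}/s)$, where
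$$A=\frac{600L_0\epsilon}{\theta L},\qquad s^2=\frac{AL_0}L,\qquad T=\Big\lfloor\frac{2\Delta}A\Big\rfloor .$$
Any remaining clients hold the zero function. We may assume $T\ge1$.

The losses are $L$-smooth and non-negative, and $f(0)\le AT/2\le\Delta$. Cauchy–Schwarz within each block gives Assumption 2.

By fact 3, a round reveals at most one new coordinate in each block. After fewer than $T$ rounds, the last coordinate of every block of the output is zero. Fact 2 then gives
$$\|\nabla f\|^2\ge m\Big(\frac{aA}{12ns}\Big)^2\ge\frac{\theta LA}{576L_0}>\epsilon .$$
This proves the theorem with $c=1/(300L_0)$. ∎

### A.3 Proof of Theorem 3 and Remark 2

**Part (a).** Start from the instance of Appendix A.2 with a single group of $n$ clients. It requires $\lfloor cL\Delta/\epsilon\rfloor$ rounds, and all its gradients have norm at most some finite $G_*$.

Append a coordinate $z$, and add $\frac L2(z-\sigma_ib)^2$ to $f_i$, where the signs $\sigma_i=\pm1$ sum to zero. The average gains $\frac L2(z^2+b^2)$. Smoothness, the initial gap and the lower bound are unchanged.

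Run $\tau$ local steps of size $\eta\le1/L$ from any common point, and put
$$\omega=1-(1-\eta L)^\tau\ge\tfrac12\min\{1,\eta L\tau\}.$$
The $z$-component of $\tilde e_i$ is $\sigma_iLb\,\omega$, and these components sum to zero. In the other coordinates, each local model is within $2\eta\tau G_*$ of the mean. So that part of $\tilde e_i$ has norm at most $2G_*\min\{1,\eta L\tau\}\le4G_*\omega$. Hence
$$\Big\|\frac1n\sum_i\tilde e_i\Big\|\le4G_*\omega\qquad\text{and}\qquad\operatorname{rms}(\tilde e_i)\ge Lb\,\omega .$$
Choosing $b=4G_*/(\sqrt\theta L)$ gives (2). ∎

**Part (b).** Put $A_\tau=\operatorname{rms}(\nabla f_i(w_\tau^{(i)}))^2$ and $F_\tau=f(\bar w_\tau)$, and let $\xi_\tau$ be the mean drift error. Each local step decreases $f_i$ by at least $\|\nabla f_i\|^2/(2L)$, so
$$\sum_\tau A_\tau\le2Lf(w_0).$$
As in [1], non-negativity gives $\|\nabla f_i\|^2\le2Lf_i$. Therefore (2) implies
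$$\|\xi_\tau\|^2\le2\theta A_\tau+4\theta LF_\tau .$$

The mean model satisfies $\bar w_{\tau+1}=\bar w_\tau-(\nabla f(\bar w_\tau)+\xi_\tau)/L$. By smoothness,
$$F_{\tau+1}\le F_\tau+\frac{\|\xi_\tau\|^2}{2L}\le(1+2\theta)F_\tau+\frac{\theta A_\tau}L .$$
Thus $F_\tau\le(1+2\theta)^{\tau+1}f(w_0)\le8f(w_0)$ for $\tau<E$. It follows that
$$\|\nabla f(\bar w_\tau)\|^2\le2A_\tau+2\|\xi_\tau\|^2\le6A_\tau+64\theta Lf(w_0).$$
Since $E\ge1/(2\theta)$, the mean of $A_\tau$ over $\tau<E$ is at most $4\theta Lf(w_0)$. This gives the constant $88$. ∎

**Remark 2.** Under Assumption 2, let the clients run these local steps and report their $E$ gradient norms. In a second round, the server collects the local models at the $\tau$ that minimizes $A_\tau$. Their mean $w$ satisfies
$$f(w)\le8f(w_0),\qquad\|\nabla f(w)\|^2\le88\theta Lf(w_0).$$
Starting `FedSEC` at $w$ and applying (8) gives $O(1+\theta Lf(w_0)/\epsilon)$ rounds. If $\Lambda<25$, gradient descent gives the same bound.

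Theorem 2 matches the second term. One round is necessary when $\epsilon\le Lf(w_0)$, because identical losses $\frac L2(w-b)^2$ have $\|\nabla f(0)\|^2=2Lf(0)$. ∎
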